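# Propensity score matching with categorical covariates: inconsistency under a correct model, and a one-sided repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor matching on a correctly specified propensity score is usually regarded as inefficient but asymptotically unbiased. We show that it can be inconsistent when the covariates are categorical and the number of covariate patterns is comparable to the sample size $n$. We study a logistic model with one categorical covariate and about $\log_2 n$ independent balanced binary covariates whose coefficients are drawn from a Gaussian law. There we find the exact limiting bias of the 1:$M$ matching estimator. It is the same for the true score, the unrounded maximum likelihood score, and a score augmented with bounded covariates learned on a small pilot sample. For every $M$, matching replaces members of rare categories by members of common ones. For suitable parameter values, greedy and optimal pair matching all but eliminate a rare category from the matched controls. We then show that taking all matches from one side in the score ordering removes the bias. With a slightly randomized logistic fit, the resulting Wald interval is asymptotically exact for discrete, continuous or mixed covariates, with no smoothness assumption. This requires a correct model with at most $n^{1/6}$ regressors, bounded outcomes, and conditions on overlap, leverage and $M$.

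## 1 Introduction

In an observational study, treated and untreated patients must be made comparable before their outcomes are contrasted. Matching does so by finding, for each patient, similar patients in the other arm. Since the propensity score balances the covariates (Rosenbaum and Rubin, 1983), similarity is often measured on this single number.

Recent theory for propensity score matching has concentrated on its variance. Abadie and Imbens (2016) quantified the effect of estimating the score, and He and Han (2024) that of using many matches. Ulloa-Pérez, Carone and Luedtke (2024) found the synthetic covariate whose addition to the model reduces the variance most. In all three papers the bias is negligible, and in all three the score is assumed to have a density. Yet in the HIV study analyzed by Ulloa-Pérez et al., nearly all confounders are categorical, and they define several hundred patterns for 1,488 participants. In data of this kind, some patients have exact matches and others do not.

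We show that this mixture can make propensity score matching inconsistent even when the model is correct. A patient with a common pattern usually finds an exact match. A patient with a rare pattern often does not, and receives whoever is adjacent on the score, who tends to have a common pattern. Little flows in the opposite direction. At a score value where the arms are equally likely, our limit formula shows that a trait with prevalence 10% can have prevalence below 6% among the matches. Estimating the score, augmenting it, and increasing $M$ do not resolve the problem.

We also give a remedy: sort the patients by score and let each take the $M$ *preceding* patients of the other arm. We prove that this rule supports valid inference with no assumption on the continuity of the score or the smoothness of the outcome regression.

Section 2 fixes notation and reviews earlier work. Section 3 presents the inconsistency results, Section 4 treats one-sided matching, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

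## 2 Review of results on the 1:$M$ matching estimator

### 2.1 Statistical setup

We observe $n$ independent copies of $(W,A,Y)$ from a law $P_0$ that may depend on $n$. Here $A\in\{0,1\}$ is the treatment and $Y=Y(A)$. The potential outcomes $(Y(0),Y(1))$ lie in $[0,1]^2$ and are independent of $A$ given the covariates $W$. A *pattern* is a value of $W$.

Write $\pi_0(w)=P_0(A=1\mid W=w)$. Let $\mu_0(a,w)$ and $\sigma^2(a,w)$ be the conditional mean and variance of $Y$. The target is $\psi_0=E_0\{Y(1)-Y(0)\}$, whose efficiency bound is
$$\sigma^2_{NP}=E_0\left[\frac{\sigma^2(1,W)}{\pi_0(W)}+\frac{\sigma^2(0,W)}{1-\pi_0(W)}+\{\mu_0(1,W)-\mu_0(0,W)-\psi_0\}^2\right].$$

The logistic model is correct throughout: $\eta_0(w):=\operatorname{logit}\pi_0(w)=\vartheta_0^\top x(w)$. The regressor vector $x(w)\in\mathbb R^D$ may include augmentation covariates, whose true coefficients are zero. We write $\alpha\lesssim\beta$ when $\alpha\le n^{o(1)}\beta$ for a deterministic factor $n^{o(1)}$.

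### 2.2 Definition of the estimator

Given a score $\pi$, let $J_M(i,\pi)$ contain the $M$ units of arm $1-A_i$ whose scores are nearest to $\pi(W_i)$, with ties broken at random. The 1:$M$ matching estimator is
$$\psi_n(\pi)=\frac1n\sum_{i=1}^n(2A_i-1)\Big\{Y_i-\frac1M\sum_{j\in J_M(i,\pi)}Y_j\Big\}.$$
We denote by $\pi_n$ the maximum likelihood score, fitted on the same sample and not discretized.

### 2.3 Known large-sample behavior

Suppose that the score has a density and that $\bar\mu_0(a,p)=E_0\{Y\mid A=a,\pi_0(W)=p\}$ is Lipschitz in $p$. Under further regularity conditions, the estimator is then asymptotically normal about $\psi_0$, with either the true score or a discretized fit (Abadie and Imbens, 2006, 2016). Ulloa-Pérez et al. (2024) showed that the best augmentation covariate is
$$h_0(w)=\frac{\mu_0(1,w)-\bar\mu_0(1,\pi_0(w))}{\pi_0(w)}+\frac{\mu_0(0,w)-\bar\mu_0(0,\pi_0(w))}{1-\pi_0(w)}.$$
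If instead $W$ has a fixed finite support, all matches are eventually exact.

The known failures of matching have other causes than the one studied here. King and Nielsen (2019) showed that pruning on the score can increase imbalance. Sävje (2022) proved that matching without replacement can be inconsistent when controls are locally scarce. Abadie and Imbens (2006) and Jin (2026) studied the bias from matching on several continuous covariates, which vanishes, though possibly slowly.

Asymptotics with many small cells were used by Angrist and Hahn (2004). Zeng et al. (2024) showed that estimators built on saturated models can be inconsistent when the number of cells is of order $n$. In our setting the score is known, or is estimated at nearly the parametric rate.

## 3 Inconsistency with categorical covariates

### 3.1 A design with logarithmically many covariates

**Condition 1 (Design).**

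(i) $W=(C,B)$. The class $C\in\{1,\dots,K\}$ has fixed probabilities $\rho_c>0$, and $B$ is uniform on $\{-1,1\}^d$ and independent of $C$. Also $n/2^d\to\nu\in(0,\infty)$.

(ii) $\eta_0(c,b)=\kappa_c+\xi^\top b$. The $\kappa_c$ are fixed and distinct. The vector $\xi$ is drawn once, before the data, from $N(0,s^2I/d)$ with $s>0$ fixed.

(iii) The law of $Y$ given $(A,W)=(a,w)$ is a fixed function of $(a,c,\eta_0(w))$, and is Lipschitz in the last argument in Hellinger distance. Its mean is written $m_a(c,\eta_0(w))$.

**Condition 2 (Fitted model).** The regressors are the $K$ class indicators, $B$, and a fixed number, possibly zero, of augmentation covariates $q(W)$. The function $q$ is computed by any rule from an independent pilot sample of size at most $n^{1-\gamma}$, with $\gamma>0$ fixed. Uniformly over $n$ and pilot samples, $q$ is bounded and the smallest eigenvalue of $E\{x(W)x(W)^\top\}$ is bounded away from zero.

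Probabilities in this section include the draw of $\xi$. The conclusions therefore hold for all coefficient vectors outside a set of vanishing Gaussian measure. When $K=2$, the covariates are simply $d+1$ independent binary variables.

### 3.2 The limiting bias

Let $\varphi_c$ be the $N(\kappa_c,s^2)$ density, $\bar\varphi=\sum_c\rho_c\varphi_c$, and $e(a,t)=\operatorname{expit}\{(2a-1)t\}$. For an arm $a$ and a logit value $t$, set
$$\alpha_c=\frac{\rho_c\varphi_c(t)}{\bar\varphi(t)},\qquad\lambda_c=\nu\rho_c\,e(a,t),$$
$$G_c(z)=e^{-\lambda_c(1-z)},\qquad H_c=\frac{1-G_c}{\lambda_c},\qquad H=\sum_c\alpha_cH_c.$$
Thus $\alpha_c$ is the share of class $c$ at this score, and $\lambda_c$ is the expected number of arm-$a$ units in one pattern of that class. With $[z^j]$ denoting the coefficient of $z^j$, define
$$\omega^a_{cc'}(t)=\frac{\alpha_c\alpha_{c'}}{M}\,[z^{M-1}]\,\frac{G_{c'}H_c-G_cH_{c'}}{(1-z)^2H},$$
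$$\Delta_a=\sum_{c,c':\,\rho_c>\rho_{c'}}\int\omega^a_{cc'}(t)\,\{m_a(c,t)-m_a(c',t)\}\,e(1-a,t)\,\bar\varphi(t)\,dt.$$

**Theorem 1 (Limiting bias of 1:$M$ matching).** *Suppose that Conditions 1 and 2 hold and $M$ is fixed. For $\pi=\pi_0$ and for $\pi=\pi_n$,*
$$\psi_n(\pi)-\psi_0\to\Delta_1-\Delta_0\quad\text{in probability}.$$
*Moreover, $\omega^a_{cc'}(t)>0$ for all $a,t,\nu$ and $M$ whenever $\rho_c>\rho_{c'}$.*

The weight $\omega^a_{cc'}$ is the net share of matches that moves from the rarer class $c'$ to the commoner class $c$. For example, suppose that $K=2$ and $\rho_1\ne\rho_2$. If the rarer class has the higher risk under control and the classes have equal risk under treatment, then the estimator is inconsistent for every $M$ and every $\nu$. The distortion is present at every score value, so it is not caused by poor overlap in the tails.

The limit does not involve $q$, so augmentation does not help. In fact $\pi_0$ is almost surely injective here, and hence $h_0=0$. For $M=1$, averaging over tied matches gives the same limit, because it amounts to taking a conditional expectation given the data.

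Large $M$ gives no uniform protection either. Take $K=2$, $\rho_1>\rho_2$ and $\nu$ proportional to $M$, and consider values of $t$ with $\lambda_2<M<\lambda_1$. As $M\to\infty$, nearly all matches of class 1 are exact. A fixed share of the matches of class 2 are inexact, and a fixed share of these come from class 1. So $\omega^a_{12}(t)$ stays away from zero.

The proof shows that the scores of distinct patterns are locally Poisson. For the true score, this is a form of the local random energy model theorem of Borgs et al. (2009). We use their moment method, which goes back to Borgs, Chayes and Pittel (2001). The fitted score needs more, because its error, about $n^{-1/2}$, far exceeds the spacing $n^{-1}$ between patterns. We handle it through a local limit theorem at the finer scale.

### 3.3 Illustration of the predicted bias

For $M=1$, the units lacking an exact match have class shares proportional to $\alpha_ce^{-\lambda_c}$. Their matches have shares proportional to $\alpha_c(1-e^{-\lambda_c})/\lambda_c$. As in the species problem of Good (1953), the unmatched units resemble the patterns seen exactly once in the other arm. Their matches, however, are drawn from the patterns seen at least once.

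Table 1 evaluates the formula for a trait with prevalence 10%. With eight binary covariates in all, the columns $\nu=1$ to $\nu=20$ correspond to sample sizes from 128 to 2,560.

| $\nu$ | 0.2 | 1 | 2 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|
| Prevalence among matches | 9.6% | 8.4% | 7.3% | 5.6% | 5.9% | 7.8% | 9.6% |

*Table 1. Values of $\alpha_2-\omega^a_{12}(0)$ for $M=1$, $\rho=(0.9,0.1)$ and $\kappa_1=-\kappa_2$. These are limits, not simulation results.*

### 3.4 Matching without replacement

A pair matching assigns treated units to distinct controls. Call it *undominated* if no matched treated unit is strictly closer in score to an unused control than to its own. Optimal matching is undominated, and so is greedy matching in any order.

**Theorem 2 (Failure of pair matching).** *For every $\delta>0$ there are parameter values in Condition 1, with $K=2$, for which the following holds under Condition 2. With probability tending to one, controls outnumber treated units, and every undominated pair matching on $\pi_0$ or $\pi_n$ uses at most $\delta N_2$ controls of class 2. Here $N_2$ is the number of treated units of class 2.*

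If $Y(0)=Y(1)=1\{C=2\}$ and all treated units are matched, the matched risk ratio is thus at least $1/\delta$, although treatment has no effect. In the construction, the propensity score is below $1/4$ for almost everyone in both classes, so suitable controls are plentiful.

## 4 One-sided matching

### 4.1 Definition and a pathwise identity

Relabel the units so that their scores satisfy $p_1\le\dots\le p_n$. Ties are broken by the original index, which is unrelated to treatment. Let $L_i^a$ be the mean outcome of the last $M$ arm-$a$ units strictly before $i$. Missing predecessors, which occur only at the bottom of the ordering, count as zero. The one-sided estimator is
$$\psi_n^-=\frac1n\sum_i(2A_i-1)\,(Y_i-L_i^{1-A_i}).$$
This is the sequential hot deck of survey practice (see Andridge and Little, 2010), run along the propensity score. Define
$$\Gamma_i=L_i^1-L_i^0+\frac{A_i(Y_i-L_i^1)}{p_i}-\frac{(1-A_i)(Y_i-L_i^0)}{1-p_i}.$$

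**Proposition 1 (One-sided matching as augmented weighting).** *For every data set with all $p_i\in[\underline p,1-\underline p]$,*
$$\Big|\psi_n^--\frac1n\sum_i\Gamma_i\Big|\le\frac{2M}{\underline p\,n}.$$

Lin, Ding and Han (2023) related bias-corrected matching to augmented inverse probability weighting as $M\to\infty$. The relation here is deterministic. It holds for $M=1$ and does not depend on how the scores are spaced or tied.

### 4.2 Inference with an estimated score

**Algorithm 1 (One-sided matching with a randomized fit).**

1. Draw independent standard normal $Z_i$. With $x_i=x(W_i)$, solve $\sum_ix_i\{A_i+n^{-1/10}Z_i-\operatorname{expit}(\vartheta^\top x_i)\}=0$. Let $p_i$ be the fitted scores.
2. Sort the units by $p_i$, and compute $\psi_n^-$ and the $\Gamma_i$.
3. Compute $V_n=\min_\beta n^{-1}\sum_i\{\Gamma_i-\psi_n^--(A_i-p_i)x_i^\top\beta\}^2$.

The added noise is of smaller order than the sampling noise in the score equation. It lets us condition on the fit, a device used for testing by Barber and Janson (2022). Conditioning on the logistic sufficient statistic goes back to Rosenbaum (1984).

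**Condition 3 (Dimension, overlap and leverage).** The function $x$ is nonrandom, or is fixed by conditioning on a pilot sample. We have $D\le n^{1/6}$, and $M\le n^{1/2-\gamma}$ for a fixed $\gamma>0$. The matrix $\Omega=E_0\{x(W)x(W)^\top\}$ is invertible. Uniformly in $w$,
$$\pi_0(w)\{1-\pi_0(w)\}\gtrsim1\qquad\text{and}\qquad x(w)^\top\Omega^{-1}x(w)\lesssim D.$$

**Theorem 3 (Guarantees for one-sided matching).**

*(a) If $\underline p\le\pi_0\le1-\underline p$ and the true score is used, the root mean squared error of $\psi_n^-$ is at most $\{3/(\underline pn)\}^{1/2}+2M/(\underline pn)$.*

*(b) Under Condition 3, if $\pi_n$ is used, then $|\psi_n^--\psi_0|\lesssim(D/n)^{1/2}$ with probability tending to one.*

*(c) Under Condition 3, if $\sigma^2_{NP}$ is bounded away from zero, then Algorithm 1 satisfies*
$$\frac{n^{1/2}(\psi_n^--\psi_0)}{V_n^{1/2}}\rightsquigarrow N(0,1),\qquad V_n=\sigma^2_{NP}+R_n+o_P(1),$$
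*where*
$$R_n=\min_\beta\frac1n\sum_ip_i(1-p_i)(h_i-x_i^\top\beta)^2,\qquad h_i=\frac{\mu_0(1,W_i)-L_i^1}{p_i}+\frac{\mu_0(0,W_i)-L_i^0}{1-p_i}.$$

Condition 3 holds in the design of Section 3, with probability tending to one over $\xi$. On the same data and the same fitted score, therefore, nearest-neighbor matching can be inconsistent while one-sided matching converges at nearly the parametric rate.

Part (c) also describes the role of augmentation without any smoothness assumption. The variable $h_i$ is $h_0$ with $\bar\mu_0$ replaced by the matched means, and the excess variance is the part of $h_i$ that the regressors fail to explain. In particular, the estimator is efficient whenever some combination of the regressors approximates $h_i$ in mean square.

## 5 Discussion

The assumption of a continuously distributed score cannot simply be dropped from the theory of matching. Balance given the exact score does not imply balance between neighbors in a sample, because the chance of needing a neighbor depends on how common a pattern is. One-sided matching gives up some exact matches, and in return common patterns take inexact matches as well as supply them.

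Our results have three main limitations. First, Theorems 1 and 2 concern one family of designs, with random coefficients and $n$ of order $2^d$. We have not determined the rate of the bias outside this regime or studied regression adjustment after matching. Second, Theorem 3(c) uses a randomized fit, and for the exact maximum likelihood fit we prove only a rate. Third, the guarantees with an estimated score are asymptotic and require a correct logistic model. Their accuracy in small samples remains to be assessed.

---

# Supplementary Material

## A Preliminaries

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event is *overwhelming* if its complement has negligible probability. We write $|\cdot|$ for the Euclidean norm and $\mathcal N_\Sigma$ for the $N(0,\Sigma)$ density. Estimators are set to zero when undefined.

The ordering of the scores $\operatorname{expit}(\vartheta^\top x_i)$ is determined by the signs of $\binom n2$ linear forms in $\vartheta$. Given the $x_i$, at most $n^{2D}$ orderings are therefore possible.

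## B Supporting lemmas for Theorems 1 and 2

Conditions 1 and 2 are in force, so $D=O(\log n)$ and $|x|\lesssim1$. Let $\hat\eta$ be the logit of the score used for matching.

**Lemma 1 (Local limit theorem).** *Set the covariates and treatments of a bounded number of units to arbitrary values, leaving the law of $\xi$ unchanged. Then $\max_w|\hat\eta(w)-\eta_0(w)|\lesssim n^{-1/2}$ on an overwhelming event.*

*Fix $r$ and a bounded box $\mathcal B\subset\mathbb R^r$. Let $w_l=(c_l,b_l)$, $l\le r$, be patterns with linearly independent $b_l$. Put $\hat y=(\hat\eta(w_l))_l$ and $y=(\eta_0(w_l))_l$, and let $g$ be the Gaussian density of $y$. Uniformly in these choices:*

*(i) $\sup_zP\{n(\hat y-z)\in\mathcal B\}\lesssim n^{-r}$;*

*(ii) if all eigenvalues of $(b_l^\top b_{l'}/d)$ are at least $1/2$, then $n^rP\{n(\hat y-z)\in\mathcal B\}=\operatorname{vol}(\mathcal B)g(z)+o(1)$ for bounded $z$.*

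*Proof.* The Gram matrix of the $b_l$ is a nonsingular integer matrix with entries at most $d$, so its smallest eigenvalue is $\gtrsim1$. Hence $g\lesssim1$, and the claims for the true score follow. We turn to the fitted score.

**Step 1: typical coefficients.** On an overwhelming event, $|\xi|\le d^{1/4}$. Then $|\eta_0|=O(d^{3/4})$ and $\pi_0(1-\pi_0)\gtrsim1$. We claim that, also on an overwhelming event,
$$\sup_tP\big(|\xi^\top B-t|\le n^{-1/50}\mid\xi\big)\le2n^{-1/100}.\tag{1}$$

Let $k=\lfloor(\log_2n)/100\rfloor$. Scan the coordinates of $\xi$ until $k$ have been kept. Keep a coordinate if it is more than $n^{-1/50}$ away from every $\{0,\pm1\}$-combination of those already kept. Each coordinate is rejected with conditional probability $O(3^kd^{1/2}n^{-1/50})\le n^{-1/300}$. The scan therefore fails with probability at most $2^dn^{-d/600}$, which is negligible.

Distinct sign vectors on the kept coordinates give sums more than $2n^{-1/50}$ apart. Conditioning on the other signs bounds the probability in (1) by $2^{-k}$. From now on, condition on such a $\xi$ and on the pilot sample.

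**Step 2: separating a block.** Let $\mathcal I=E\{\pi_0(1-\pi_0)xx^\top\}$, so that $\|\mathcal I^{-1}\|\lesssim1$. Choose a block of $N=\lfloor n^{1/10}\rfloor$ units that were not fixed. Put
$$\Phi(\vartheta)=\vartheta+\mathcal I^{-1}n^{-1}\sum_ix_i\{A_i-\operatorname{expit}(\vartheta^\top x_i)\},$$
and define $\Phi'$ by omitting the block from the sum.

By Hoeffding's inequality, the following holds on an overwhelming event. Both maps move $\vartheta_0$ by $\lesssim n^{-1/2}$, and both have Lipschitz constant $\lesssim n^{-1/2}$ on a ball of radius $n^{-1/2+o(1)}$ about $\vartheta_0$. They thus have fixed points $\hat\vartheta$ and $\vartheta'$ in that ball, and $\hat\vartheta$ is the maximum likelihood estimator. This proves the first claim.

The fixed point equations give $|\hat\vartheta-\vartheta'|\lesssim N/n$. Writing $\chi_i=\mathcal I^{-1}x_i\{A_i-\pi_0(W_i)\}$, they then give
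$$\Big|n(\hat\vartheta-\vartheta')-\sum_{\text{block}}\chi_i\Big|\lesssim Nn^{-1/2},\qquad\Big|n(\vartheta'-\vartheta_0)-\sum_{\text{rest}}\chi_i\Big|\lesssim1.$$
Let $J$ have rows $x(w_l)^\top$ and put $\zeta_i=J\chi_i$. On an overwhelming event,
$$n(\hat y-y)=S+S'+R+o(1).\tag{2}$$
Here $S$ sums the $\zeta_i$ over the block, $S'$ sums them over the other units that were not fixed, $|R|\lesssim1$, and $S$ is independent of $(S',R)$. These $\zeta_i$ are independent, identically distributed and centered, with $|\zeta_i|\lesssim1$. Their covariance $\Sigma=J\mathcal I^{-1}J^\top$ satisfies $\|\Sigma\|+\|\Sigma^{-1}\|\lesssim1$.

**Step 3: the characteristic function.** Let $\phi(u)=Ee^{2\pi\mathrm iu^\top\zeta}$. We claim that
$$1-|\phi(u)|\gtrsim\min(|u|^2,n^{-3/50})\qquad\text{for }|u|\le n^{1/1000}.\tag{3}$$

Write $u^\top\zeta=\beta(W)\{A-\pi_0(W)\}$. We have $\sup|\beta|\lesssim|u|$ and $E\beta^2\gtrsim|u|^2$. Hence $|\beta|\gtrsim|u|$ on a set of probability $\gtrsim1$.

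Let $2\pi\theta$ be the argument of $\phi(u)$, and let $\langle\cdot\rangle$ denote distance to the nearest integer. Averaging $1-\cos2\pi(u^\top\zeta-\theta)$ over the two values of $A$ gives
$$1-|\phi(u)|\gtrsim E\{\langle\beta\rangle^2+\langle\beta\pi_0+\theta\rangle^2\}.$$

Suppose that $|\beta|>1/2$ and both distances are at most $n^{-3/100}$. Then $\langle\ell\pi_0(W)+\theta\rangle\le2n^{-3/100}$ for a nonzero integer $\ell$ with $|\ell|\lesssim n^{1/1000}$. This places $\eta_0(W)$ in a union of $\lesssim n^{1/500}$ intervals, each of length $\lesssim n^{-3/100}$. By (1), that event has probability $\lesssim n^{-1/125}$. Outside it, either $\langle\beta\rangle=|\beta|$ or one of the distances exceeds $n^{-3/100}$. This proves (3).

**Step 4: Fourier inversion.** Let $f$ be smooth with compact support, so that frequencies above $n^{1/1000}$ contribute negligibly. Put $F(t)=Ef(t+S)$. Since $Nn^{-3/50}$ is a positive power of $n$, inversion and (3) give $|\nabla F|\lesssim N^{-(r+1)/2}$. They also show that $S'$ falls in any unit ball with probability $\lesssim n^{-r/2}$.

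By Hoeffding's inequality, $F$ is negligible outside a ball of radius $N^{1/2}n^{o(1)}$. Deleting $R$ therefore changes $EF(t+S'+R)$ by
$$\lesssim N^{-(r+1)/2}\,(N/n)^{r/2}=N^{-1/2}n^{-r/2}.$$
For $S+S'$, only frequencies $|u|\lesssim n^{-1/2}$ matter, and there we expand $\log\phi$ to second order. Altogether,
$$\Big|Ef(t+S+S'+R)-\mathcal N_{n\Sigma}(t)\textstyle\int f\Big|\lesssim N^{-1/2}n^{-r/2}.$$
Both terms on the left are negligible unless $|t|\lesssim n^{1/2}$.

Now take $t=n(y-z)$ and average over $\xi$ and the pilot sample. Since $g\lesssim1$, the event $|y-z|\lesssim n^{-1/2}$ has probability $\lesssim n^{-r/2}$. Therefore
$$n^rEf\{n(y-z)+S+S'+R\}=E\big[\mathcal N_{\Sigma/n}(y-z);\,|\xi|\le d^{1/4}\big]\textstyle\int f+o(1).\tag{4}$$
The expectation on the right is $\lesssim1$. Bounding the indicator of $\mathcal B$ by smooth functions absorbs the $o(1)$ in (2) and proves (i).

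For (ii), write $\xi$ as an affine function of $y$ plus an independent component $\xi^\perp$ orthogonal to the $b_l$. The restriction in (4) may be replaced by $|\xi^\perp|\le d^{1/4}/2$. Moving $y$ away from $z$ by $\lesssim n^{-1/2}$ has three effects:

- it changes $g$ by $\lesssim n^{-1/2}$;
- for fixed $q$, it changes $\Sigma$ by $\lesssim n^{-1/2}$;
- by Condition 1(iii), it changes the law of the pilot sample by $\lesssim n^{-\gamma/2}$ in Hellinger distance, and hence in total variation.

The integrand is $\lesssim n^{r/2}$ on a region of volume $\lesssim n^{-r/2}$. We may thus freeze all three objects at $y=z$ at a cost of $o(1)$. The Gaussian kernel then integrates to one, and the expectation in (4) equals $g(z)+o(1)$. ∎

The *view from unit $i$* consists of $(\hat\eta(W_i),C_i,A_i)$ and the marked points $\big(n\{\hat\eta(W_j)-\hat\eta(W_i)\},C_j,A_j\big)$, $j\ne i$. The *limit view* is generated as follows.

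1. Draw $(t,c,a)$ with density $\rho_c\varphi_c(t)e(a,t)$.
2. Place a site of class $c$ at the origin. For each $c'$, add an independent Poisson process of sites of class $c'$ with rate $\varphi_{c'}(t)/\nu$.
3. At each site of class $c'$, place an independent Poisson number of units of each arm $a'$, with mean $\nu\rho_{c'}e(a',t)$.

**Lemma 2 (Local structure).** *The views from units 1 and 2 converge jointly in law, in the vague topology, to independent copies of the limit view. In any bounded window of a view, the probability that two different patterns lie within $\epsilon$ of each other vanishes as $n\to\infty$ and then $\epsilon\to0$.*

*Proof.* Call units 1 and 2 the roots. We compute mixed factorial moments of the counts in bounded intervals with given marks. We weight them by a continuous nonnegative function of the roots' logits $(t_1,t_2)$, classes and arms. Take its support to be compact and to avoid the finitely many lines
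$$t_1\pm t_2=\kappa_c\pm\kappa_{c'},\qquad2t_j=\kappa_c+\kappa_{c'}.$$
The limit law gives these lines no mass, so such weights suffice.

A moment of order $k$ is a sum over $k$ further units, each confined to a window of length $O(1/n)$ around a root. Group the $k+2$ units by pattern, say into $r$ groups. Outside a negligible event, the choice of support and the distinctness of the $\kappa_c$ ensure three things: the roots lie in different groups, no group meets the windows of both roots, and $b_l\ne\pm b_{l'}$ for different groups.

Each repetition of a class-$c$ pattern has probability $\rho_c2^{-d}\sim\nu\rho_c/n$. A grouping therefore contributes $O(n^{r-2})$ times the probability that $r$ independently drawn patterns meet the constraints. Suppose that $b_1,\dots,b_r$ have rank $u$. Apply Lemma 1(i) to a basis containing both roots, and sum over the $O(n^2)$ positions of the roots. Given the patterns, the constraints then have probability $\lesssim n^{2-u}$.

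If $u<r$, the columns of the $r\times d$ sign matrix span one of finitely many $u$-dimensional subspaces. Some $u$ coordinates parametrize this subspace. If it contained $2^u$ sign vectors, every other coordinate would be a linear form taking only the values $\pm1$ on $\{\pm1\}^u$. Such a form is plus or minus a coordinate, which contradicts $b_l\ne\pm b_{l'}$. Rank $u$ thus has probability $O\{n^{u-r}(1-2^{-u})^d\}$, and its contribution vanishes.

For fixed $\epsilon>0$, the event $\max_{l\ne l'}|b_l^\top b_{l'}|>\epsilon d$ has polynomially small probability, so its contribution vanishes too. Lemma 1(ii) applies to the remaining tuples, and $g$ approaches a product of the $\varphi_c$ as $\epsilon\to0$. The prescribed treatments have probabilities $e(a,t)+o(1)$, where $t$ is the logit of the relevant root.

It follows that each root contributes the density $\rho_c\varphi_c(t)e(a,t)$, and each further unit contributes a factor $\nu\rho_ce(a,t)$. A group containing a root sits at the origin. Any other group has its position integrated against $\varphi_c(t)/\nu$ times Lebesgue measure.

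These are the factorial moments of two independent limit views. The limiting counts have finite exponential moments, so convergence in law follows. The same calculation bounds the limiting expected number of pairs of different patterns within $\epsilon$ by $O(\epsilon)$, which proves the last claim. ∎

## C Proof of Theorem 1

In the limit view, distinct sites lie at distinct distances from the origin, and the units at one site share a class. Locally, distances between scores are asymptotically proportional to distances between logits. The classes of a unit's $M$ matches are therefore an almost surely continuous function of its view, however ties are broken. The true logits of the matches differ from the unit's own by $o_P(1)$.

With probability tending to one, units 1 and 2 and their matches are all distinct. Their outcomes are then independent given the covariates, treatments, matches and $\xi$. The summands of $\psi_n(\pi)$ are bounded and exchangeable. By Lemma 2, their mean converges and their covariance vanishes. So $\psi_n(\pi)$ converges in probability to the mean computed in the limit view.

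The same two-moment argument gives $\psi_0\to\sum_c\rho_c\int\varphi_c\,(m_1-m_0)(c,\cdot)$ in probability. It remains to compare the two limits.

Fix $t$ and a root in arm $1-a$. Its class has law $\alpha$. Write $m_c=m_a(c,t)$ and $\bar m=\sum_c\alpha_cm_c$, and let $m^{(j)}$ be the expected outcome of the $j$th nearest arm-$a$ unit.

The number $N$ of arm-$a$ units at a class-$c$ site has generating function $G_c$, so $\sum_{j\ge1}z^{j-1}P(N\ge j)=(1-G_c)/(1-z)$. Rescale distance so that class-$c$ sites arrive at rate $\alpha_c/\lambda_c$, which is proportional to $\varphi_c(t)$. The number of arm-$a$ units at other sites within distance $v$ then has generating function $e^{-vH}$. The $j$th match lies either at the origin or at a site at some distance $v>0$. Hence, for $0\le z<1$,
$$\sum_{j\ge1}z^{j-1}m^{(j)}=\sum_c\alpha_cm_c\frac{1-G_c}{1-z}+\Big(\sum_c\alpha_cG_c\Big)\Big(\int_0^\infty e^{-vH}dv\Big)\sum_c\frac{\alpha_cm_cH_c}{1-z}.$$
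Subtract $\bar m/(1-z)$ and pair the terms:
$$\sum_{j\ge1}z^{j-1}(m^{(j)}-\bar m)=\sum_{\rho_c>\rho_{c'}}\alpha_c\alpha_{c'}(m_c-m_{c'})\frac{G_{c'}H_c-G_cH_{c'}}{(1-z)H}.$$
Division by $1-z$ produces partial sums, so
$$\frac1M\sum_{j\le M}m^{(j)}-\bar m=\sum_{\rho_c>\rho_{c'}}\omega^a_{cc'}(t)(m_c-m_{c'}).$$
Integrating against $e(1-a,t)\bar\varphi(t)$ shows that the imputed mean of $Y(a)$ has limiting bias $\Delta_a$.

For positivity, use $H_c=(1-z)\int_0^1e^{-v\lambda_c(1-z)}dv$. The coefficient of $z^j$ in $(G_{c'}H_c-G_cH_{c'})/(1-z)^2$ then equals
$$\int_0^1\big[P\{\operatorname{Poi}(\lambda_{c'}+v\lambda_c)\le j\}-P\{\operatorname{Poi}(\lambda_c+v\lambda_{c'})\le j\}\big]\,dv,$$
which is positive when $\lambda_c>\lambda_{c'}$. Finally, $1/H=\int_0^\infty e^{-vH}dv$ has nonnegative coefficients and a positive constant term. ∎

## D Proof of Theorem 2

For small $\rho$, take $\rho_2=\rho$, $\nu=\rho^{-1/2}$, $\kappa_1=-2$ and $\kappa_2=-2+s$. Put $L=\nu/2$. Choose $s$ so small that the limiting probability of $\pi_0(W)>1/4$ is below $\rho^2/100$. With probability tending to one, at most $\rho^2n/50$ units have $\pi_0>1/4$, controls are in the majority, and $N_2\ge\rho n/10$.

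Call a class-2 control *isolated* if nobody shares its score and the next score values above and below are each shared by at least $L$ units. In the limit view from a class-2 control, three things happen as $\rho\to0$:

- its own site holds another unit with probability at most $\nu\rho\to0$;
- the rate of occupied class-2 sites, relative to that of class-1 sites, is at most $\nu\rho\,\varphi_2(t)/\varphi_1(t)$, which tends to zero in probability;
- a class-1 site holds at least $L$ units with probability tending to one.

By Lemma 2, with probability tending to one at most $\epsilon(\rho)\rho n$ class-2 controls fail to be isolated, where $\epsilon(\rho)\to0$.

Suppose that an undominated matching uses an isolated control. Consider the largest open interval of scores that contains it and contains no unused control. Every control in this interval is matched to a treated unit inside it, because a treated unit outside is strictly closer to the unused control at an endpoint. So at least half of the units in the interval are treated. In particular, the interval contains a neighboring score value, and hence at least $L$ units. The control therefore lies in a *heavy run*, meaning at least $L$ consecutive units of which at least half are treated.

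If heavy runs cover $\rho^2n$ units, then some disjoint family of them covers $N\ge\rho^2n/2$ units. Condition on $\xi$, the pilot sample and the covariates. For each ordering and each $N$, the number of families of disjoint runs of length at least $L$ covering $N$ units is at most
$$\Big\{\sum_{j\le N/L}\binom nj\Big\}^2\le\exp\Big\{\frac{2N}L\log\frac{2eL}{\rho^2}\Big\}\le e^{N/24}$$
when $\rho$ is small.

In any such family the expected treated fraction is at most $0.29$. By Hoeffding's inequality, the fraction reaches $1/2$ with probability at most $e^{-N/12}$. A union bound over $N$ and the $n^{2D}=e^{o(n)}$ orderings shows that heavy runs cover fewer than $\rho^2n$ units, with probability tending to one.

At most $10\{\epsilon(\rho)+\rho\}N_2$ class-2 controls are then used. Choosing $\rho$ small completes the proof. ∎

## E Proofs of Proposition 1 and Theorem 3

### E.1 Proof of Proposition 1

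The $i$th summand of $\psi_n^-$ equals $\Gamma_i$ with both denominators replaced by one. The difference is
$$\Big(\frac1{p_i}-1\Big)A_i(Y_i-L_i^1)-\Big(\frac1{1-p_i}-1\Big)(1-A_i)(Y_i-L_i^0).$$
Let $y_1,y_2,\dots$ be the treated outcomes in order, with $y_k=0$ for $k\le0$. The sum of $A_i(Y_i-L_i^1)$ up to the $k$th treated unit telescopes to $\sum_{j=0}^{M-1}(1-j/M)y_{k-j}$, which lies in $[0,M]$. The weights $1/p_i-1$ are monotone and lie in $[0,1/\underline p]$. Summation by parts bounds the weighted sum by $M/\underline p$. The control arm is handled in the same way. ∎

### E.2 Proof of Theorem 3(a) and (b)

Let $\mathcal G$ be generated by the covariates and potential outcomes. Put $\tau_i=Y_i(1)-Y_i(0)$, with sample mean $\bar\tau$, and $v_i=p_i(1-p_i)$. Then
$$\Gamma_i=\tau_i+(A_i-p_i)g_i,\qquad g_i=\frac{Y_i(1)-L_i^1}{p_i}+\frac{Y_i(0)-L_i^0}{1-p_i}.\tag{5}$$
For fixed $\mathcal G$, scores and ordering, $g_i$ depends only on $A_1,\dots,A_{i-1}$. With the true score, the $(A_i-p_i)g_i$ are thus martingale differences given $\mathcal G$, with variances at most $1/v_i\le2/\underline p$. Together with Proposition 1, this proves (a).

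Now assume Condition 3 and normalize so that $\Omega=I$. The design matrix $X$ satisfies $E\|X^\top X/n-I\|_F^2\lesssim D^2/n$. Let $U$ have orthonormal columns with the same span as those of $X$. With probability tending to one, its rows satisfy $|u_i|^2\lesssim D/n$.

Put $T=U^\top(A+\varepsilon Z)$, where $\varepsilon=0$ for $\pi_n$ and $\varepsilon=n^{-1/10}$ for Algorithm 1. Let $p^0$ be the vector of true scores. With probability tending to one, $|T-U^\top p^0|\le D^{1/2}\log n$.

The fitted logits equal the true ones plus $U\delta$, where $\delta$ solves $U^\top p=T$. On the ball $|\delta|\le n^{1/3}$ every logit moves by $o(1)$. There, $\delta\mapsto U^\top p$ is the gradient of a convex function with Hessian $\gtrsim I$. The solution therefore exists, and
$$|\delta|+|p-p^0|\lesssim D^{1/2},\qquad\min_iv_i\gtrsim1.\tag{6}$$

Replacing $p$ by $p^0$ in (5), while keeping the ordering, changes the average by $\lesssim(D/n)^{1/2}$. For each fixed ordering, what remains after subtracting $\bar\tau$ is an average of martingale differences of size $\lesssim1$. Azuma's inequality and a union bound over $n^{2D}$ orderings prove (b). ∎

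### E.3 Proof of Theorem 3(c)

**Step 1: conditioning on the fit.** Let $Q$ be the law of $A$ given $(\mathcal G,T)$. Under $Q$ the scores and their ordering are fixed, and
$$Q(a)\propto P_{p^0}(a)\exp\{-|S|^2/(2\varepsilon^2)\},\qquad S=U^\top(p-a).$$
Here $P_p$ denotes the product Bernoulli law with means $p$.

Unconditionally $S=\varepsilon U^\top Z$, so $E_Q|S|^2\lesssim\varepsilon^2D$ with probability tending to one. Also, with probability tending to one, the density of $T$ given $\mathcal G$ is at least $n^{-2D}$ at the observed value. Indeed, the points in a ball of radius $D^{1/2}\log n$ with smaller density carry vanishing mass. We work on these events and on (6).

Convexity of the log partition function gives $P_{p^0}(a)\le P_p(a)e^{\delta^\top S}$. Since $\delta^\top S-|S|^2/(2\varepsilon^2)\le\varepsilon^2|\delta|^2/2=o(1)$, we obtain
$$Q\le n^{3D}P_p.\tag{7}$$

**Step 2: concentration.** Let $\partial_i$ denote the value at $A_i=1$ minus the value at $A_i=0$. For $j>i$ we have $|\partial_iL_j^a|\le1/M$. Moreover, $\partial_iL_j^a=0$ if $M$ arm-$a$ units lie strictly between $i$ and $j$.

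Consider $\Psi=\sum_i\Psi_i(A_i,L_i^0,L_i^1)$, where $\Psi_i$ is $\Lambda_i$-Lipschitz, and let $\underline p=\min_i\min(p_i,1-p_i)$. Under $P_p$, the $i$th Doob increment of $\Psi$ is at most
$$\Lambda_i+\frac2M\sum_{k\ge0}P\{\operatorname{Bin}(k,\underline p)<M\}\,\Lambda_{i+k+1}.$$
These probabilities sum to $M/\underline p$. By Young's inequality, the vector of bounds has norm $\lesssim|\Lambda|$. Azuma's inequality gives
$$|\Psi-E_p\Psi|\lesssim D^{1/2}|\Lambda|\tag{8}$$
outside $P_p$-probability $e^{-D\log^2n}$.

By (7), the bound (8) is overwhelming under $Q$, even simultaneously for $5^D$ sums. A net of the unit sphere thus extends it to $\mathbb R^D$-valued sums. Similarly, by a binomial tail bound, it is overwhelming under $Q$ that every $\ell$ consecutive units include $M$ of each arm, for some $\ell\lesssim M+D$. Note that $\ell/M\lesssim D$.

Choose $\beta$ by weighted least squares so that $f_i=g_i-u_i^\top\beta$ satisfies $\sum_iv_iu_iE_pf_i=0$. Then $|\beta|+|f|\lesssim n^{1/2}$ and $\max_i|f_i|\lesssim D^{1/2}$. Put
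$$F=n^{-1/2}\sum_i(A_i-p_i)f_i,\qquad\sigma^2=n^{-1}\sum_iv_iE_pf_i^2.$$
We have $n^{-1/2}E_Q|\beta^\top S|\lesssim\varepsilon D^{1/2}\le n^{-1/60}$. Proposition 1 and (5) therefore give
$$n^{1/2}(\psi_n^--\bar\tau)=F+o_P(1).\tag{9}$$
By (8), on a $Q$-overwhelming event,
$$\Big|\sum_iv_if_iu_i\Big|\lesssim D^{1/2},\qquad\Big|n^{-1}\sum_iv_if_i^2-\sigma^2\Big|\lesssim(D/n)^{1/2}.\tag{10}$$

**Step 3: conditional normality.** We use Stein's method. All variables are polynomially bounded, so negligible events can be ignored in expectations. Let $\tilde p_i=Q(A_i=1\mid A_j,\,j\ne i)$. The formula for $Q$ gives
$$\operatorname{logit}\tilde p_i-\operatorname{logit}p_i=u_i^\top b+|u_i|^2(A_i-\tfrac12)/\varepsilon^2,\qquad b=S/\varepsilon^2-\delta.$$
Here $E_Q|b|^2\lesssim D/\varepsilon^2$, and
$$\tilde p_i-p_i=v_iu_i^\top b+O\{(u_i^\top b)^2+|u_i|^2/\varepsilon^2\}.$$
Using (10), $\sum_i(u_i^\top b)^2=|b|^2$ and $\sum_i|u_i|^2=D$, we find
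$$n^{-1/2}E_Q\Big|\sum_i(\tilde p_i-p_i)f_i\Big|\lesssim\frac{D^{3/2}}{\varepsilon^2n^{1/2}}\le n^{-1/20}.$$
Since $f_i$ does not depend on $A_i$, it follows that, uniformly for bounded $t$,
$$E_Q(Fe^{\mathrm itF})=n^{-1/2}\sum_iE_Q\{\tilde p_i(1-\tilde p_i)f_i\,\partial_ie^{\mathrm itF}\}+o(1).$$

We have $n^{1/2}\partial_iF=f_i+r_i$, where $r_i=\sum_{j>i}(A_j-p_j)\partial_ig_j$ and $|r_i|\lesssim\ell/M\lesssim D$. Replacing $\partial_ie^{\mathrm itF}$ by $\mathrm ite^{\mathrm itF}\partial_iF$ costs $\lesssim D^2n^{-1/2}$. Replacing $\tilde p_i(1-\tilde p_i)$ by $v_i$ costs $\lesssim D^{3/2}\varepsilon^{-1}n^{-1/2}$, by the Cauchy–Schwarz inequality. Both costs vanish, which leaves
$$E_Q(Fe^{\mathrm itF})=\mathrm it\,E_Q\Big\{e^{\mathrm itF}n^{-1}\sum_iv_if_i(f_i+r_i)\Big\}+o(1).$$

Next, $\sum_iv_if_ir_i=\sum_j(A_j-p_j)k_j$, where $k_j=\sum_{i<j}v_if_i\partial_ig_j$ depends only on $A_1,\dots,A_{j-1}$. On a $Q$-overwhelming event, $|k_j|\lesssim D^{3/2}$. Truncate the $k_j$ at this level, and apply Azuma's inequality under $P_p$ together with (7). This gives $n^{-1}|\sum_iv_if_ir_i|\lesssim D^2n^{-1/2}$.

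By (10), the function $\phi(t)=E_Qe^{\mathrm itF}$ thus satisfies $\phi'(t)=-t\sigma^2\phi(t)+o(1)$. Therefore
$$E_Qe^{\mathrm itF}=e^{-t^2\sigma^2/2}+o(1)\quad\text{uniformly for bounded }t.\tag{11}$$

**Step 4: the variance estimator.** Let $s_\tau^2=n^{-1}\sum_i(\tau_i-\bar\tau)^2$ and $\Gamma_i^*=\tau_i-\bar\tau+(A_i-p_i)f_i$. By (8), $|\psi_n^--\bar\tau|\lesssim(D/n)^{1/2}$. So, up to $o_P(1)$, $V_n$ is the residual mean square from regressing $\Gamma_i^*$ on $(A_i-p_i)u_i$. Again by (8),
$$\Big|n^{-1}\sum_i\Gamma_i^{*2}-s_\tau^2-\sigma^2\Big|\lesssim Dn^{-1/2},\qquad\Big|\sum_i\Gamma_i^*(A_i-p_i)u_i\Big|\lesssim D.$$
The Gram matrix of these regressors is $\gtrsim I$. Hence $V_n=s_\tau^2+\sigma^2+o_P(1)$.

By (10), $\sigma^2$ equals, up to $o_P(1)$, the $v$-weighted residual mean square of $g_i$ on $x_i$. Now condition on $(W,A,Z)$ instead. The differences $g_i-h_i$ are then independent, centered and of size $\lesssim1$, and $h_i$ involves only earlier outcomes. Their weighted inner product with $h$ has second moment $\lesssim n$. Their projection on the regressors has expected squared norm $\lesssim D$. Thus
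$$\sigma^2=R_n+n^{-1}\sum_iv_i(g_i-h_i)^2+o_P(1).$$

Write $\epsilon_a=Y(a)-\mu_0(a,W)$. By (6) and Chebyshev's inequality, $s_\tau^2+n^{-1}\sum_iv_i(g_i-h_i)^2$ is within $o_P(1)$ of
$$\operatorname{var}\{\mu_0(1,W)-\mu_0(0,W)\}+E\Big[(\epsilon_1-\epsilon_0)^2+\pi_0(1-\pi_0)\Big(\frac{\epsilon_1}{\pi_0}+\frac{\epsilon_0}{1-\pi_0}\Big)^2\Big]=\sigma^2_{NP}.$$
This proves the expansion of $V_n$. It also shows that $V_n$ is bounded away from zero in probability.

**Step 5: from the sample effect to $\psi_0$.** Let $G=n^{1/2}(\bar\tau-\psi_0)$. Since $V_n$ need not converge to a constant, we must show that it is asymptotically independent of $G$.

Fix $\theta\in\mathbb R$. Tilt the law of $(W,Y(0),Y(1))$ by the density $1+\theta n^{-1/2}(\tau-\psi_0)$, keeping $\pi_0$. The tilted law also satisfies Condition 3. Couple the two samples so that they agree outside a set of $O_P(n^{1/2})$ units, and draw the treatments on that set independently. Primes denote tilted quantities. The bounds below hold with probability tending to one.

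Given a sample, the fitted coefficient $\tilde\vartheta$ has density $\mathcal N_{\varepsilon^2X^\top X}\{\mathcal S(\vartheta)\}\det\mathcal H(\vartheta)$ on the event that it exists. Here $\mathcal S$ and $-\mathcal H$ are the gradient and Hessian of the log-likelihood. We compare the two densities at $\tilde\vartheta$, where $\mathcal S(\tilde\vartheta)=-\varepsilon X^\top Z$.

The matrices $X^\top X/n$ and $\mathcal H/n$ are $\gtrsim I$, and they change by $\lesssim Dn^{-1/2}$ in trace norm. This affects the log density by $\lesssim D^2n^{-1/2}$.

The gradient changes by $\Upsilon_1+\Upsilon_2$. The term $\Upsilon_1=\mathcal S'(\vartheta_0)-\mathcal S(\vartheta_0)$ is independent of $Z$ and is a sum of centered terms, so $|\Upsilon_1|\lesssim n^{1/4}D^{1/2}$. By (6), $|\Upsilon_2|\lesssim D^{3/2}$. The effect on the Gaussian exponent is
$$\lesssim\frac{|\Upsilon_1|+D^{1/2}|\Upsilon_2|}{\varepsilon n^{1/2}}+\frac{|\Upsilon_1+\Upsilon_2|^2}{\varepsilon^2n}\lesssim n^{-1/15}.$$
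The density ratio thus tends to one in probability. We can therefore couple the two fits so that they coincide with probability tending to one.

On that event, the shared units keep their scores and their relative order. For a shared unit $i$, the quantity $M|L_i^a-L_i^{a\prime}|$ is at most the number of changed units entering either mean. Each changed unit enters at most $\ell$ such means in each sample. Hence $n^{-1}\sum_i(\Gamma_i-\Gamma_i')^2\lesssim Dn^{-1/2}$.

The minimizers defining $V_n$ and $V_n'$ have norm $\lesssim1$, so each changed unit contributes $\lesssim D/n$ to either objective. Substituting each minimizer in the other objective gives $V_n-V_n'=o_P(1)$.

Pass to a subsequence along which $\operatorname{var}(\tau)\to\varsigma^2$ and $(G,1/V_n)\rightsquigarrow(G_\infty,\Xi)$, where $G_\infty\sim N(0,\varsigma^2)$. The likelihood ratio of the tilt is $\exp(\theta G-\theta^2\varsigma^2/2)+o_P(1)$, and it has bounded second moment. We have just shown that the tilt leaves the limit law of $1/V_n$ unchanged. For every bounded continuous $\chi$ and every $\theta$, this means
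$$E\{e^{\theta G_\infty-\theta^2\varsigma^2/2}\chi(\Xi)\}=E\chi(\Xi).$$
Hence $G_\infty$ and $\Xi$ are independent.

Finally, apply (11) at $t/(s_\tau^2+\sigma^2)^{1/2}$, and use (9) and Step 4. The characteristic function of $n^{1/2}(\psi_n^--\psi_0)/V_n^{1/2}$ converges to
$$E\exp\{\mathrm itG_\infty\Xi^{1/2}-t^2(1-\varsigma^2\Xi)/2\}=e^{-t^2/2}.$$
Every subsequence has a further subsequence of this kind, so the proof is complete. ∎
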